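# On the Size of the Permutants Needed to Recover Lipschitz Signals on Tori from Persistence Diagrams

Claude

*Autonomous unpublished manuscript*

A permutant and a symmetric polynomial define, after rescaling, a Group Equivariant Non-Expansive Operator (GENEO). Its value at a point uses as many samples of the signal as the permutant has elements. We ask how many samples are needed if persistent homology, applied after these operators, is to lose no information. For Lipschitz signals on the $d$-dimensional torus, we prove that the degree-0 persistence diagrams obtained from permutants with at most $2d+2$ elements determine the signal up to translation. No genericity assumption is required. For $d\ge2$ the number $2d+2$ is optimal, even for smooth signals and diagrams of all degrees. On the circle the optimal number is 3 or 4. If diagrams are replaced with mean values, the optimal number is $2d+2$ for every $d\ge1$. As a consequence, every subset of a finite abelian group with $d$ generators is determined up to translation by its $(2d+2)$-deck.

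**Keywords:** GENEO, permutant, symmetric function, persistence diagram, complete invariant, higher-order autocorrelation

## 1. INTRODUCTION

Persistence diagrams are stable descriptors of a signal, but they are unchanged by every homeomorphism of its domain. When only a smaller group $G$ of transformations should be ignored, one can first apply a family of group equivariant non-expansive operators and then compute the diagrams. If all GENEOs are allowed, this procedure recovers the natural pseudo-distance associated with $G$ (Frosini and Jabłoński, 2016; Bergomi et al., 2019). However, the proof uses operators that compute that very distance, by comparing whole signals over the whole group.

Conti et al. (2022) proposed much simpler operators. They sample the signal along a finite set of transformations, called a permutant, and combine the samples through a symmetric function. Their Example 6.2 shows that a permutant with two elements separates two Lipschitz functions on the circle that have the same diagram. They also describe the use of small permutants as a compromise, in which some discriminating power is exchanged for ease of computation.

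In this paper we measure that compromise for Lipschitz signals on the torus $\mathbb R^d/\mathbb Z^d$, acted on by translations. We prove that *permutants with at most $2d+2$ elements lose nothing*: the degree-0 diagrams produced by an explicit family of polynomial GENEOs of this size determine every such signal up to translation (Theorem 5.3). For $d\ge 2$ we also prove that $2d+1$ elements are not enough, whatever continuous function combines the samples (Theorem 6.1). Thus the exact number is six for periodic images and eight for periodic volumes, while four suffice on the circle. These numbers do not depend on the bandwidth of the signal or on the number of its critical points.

Other injectivity results for persistence concern generic curves (Frosini and Landi, 2011) or embedded complexes filtered by height functions (Turner et al., 2014). The work closest to ours deals with higher-order autocorrelations. Those of all orders determine a signal up to translation (Adler and Konheim, 1962), but no fixed order does: the functions $\cos 2\pi x\pm\cos 2\pi Nx$ agree up to order $N$. Bounded orders are known for *rational-valued* functions on *finite* groups. Order six suffices on cyclic groups (Grünbaum and Moore, 1995), and Pebody (2004) determined the order for all finite abelian groups. On $d$-dimensional grids the optimal general bound is $3d+3$ (Casper and Orozco, 2025; see also Agulnick and Busick-Warner, 2026). Our theorem lowers this bound to the optimal $2d+2$ for subsets, and hence from six to four for subsets of cyclic groups (Corollary 5.5).

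From these works we borrow the use of Galois conjugation and of sums of units. Three further ingredients are needed. First, a tangent-space argument converts the unordered, unsigned counts contained in a diagram into identities between Fourier coefficients. Second, the finiteness of almost all fibers of a Lipschitz map makes arithmetic available for real-valued signals on a continuous domain. Third, reducing level sets modulo 2 and 3 gives the sharp constant.

Section 2 fixes the setting. Section 3 derives the Fourier identities, and section 4 studies the set of frequencies of a signal. Section 5 proves the recovery theorem, and section 6 the lower bounds.

## 2. MATHEMATICAL SETTING

Let $d\ge1$ and let $X=\mathbb R^d/\mathbb Z^d$, with its flat metric and Lebesgue measure. Let $G$ be the group of translations, identified with $X$, and let $\Phi$ be the set of non-expansive functions $X\to[0,1]$. This set is compact for the max-norm. Any two Lipschitz signals can be brought into $\Phi$ by a common affine change of scale. The natural pseudo-distance is
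$$d_G(\varphi,\psi)=\min_{g\in X}\|\varphi(\cdot+g)-\psi\|_\infty .$$
We write $e(s)=\exp(2\pi i s)$.

### 2.1. Permutants and Their Operators

A **GENEO** is a map from $\Phi$ to the bounded functions on $X$ that commutes with $G$ and does not increase max-norm distances. A **permutant** is a finite set of $\Phi$-preserving bijections of $X$ that is stable under conjugation by $G$.

**Remark 2.1.** The permutants are exactly the finite sets of translations. Indeed, the centralizer in $G$ of an element of a permutant has finite index. Since $G$ is divisible, this centralizer is $G$, and a map commuting with all translations is a translation.

For $H=\{h_1,\dots,h_k\}\subset X$ and $\mathcal S:\mathbb R^k\to\mathbb R$, set
$$\mathcal S_H(\varphi)(x)=\mathcal S\big(\varphi(x+h_1),\dots,\varphi(x+h_k)\big).$$
If $\mathcal S$ is a symmetric polynomial, a positive multiple of $\mathcal S_H$ is a GENEO (Conti et al., 2022, Theorem 5.1). This factor does not affect equality of diagrams or of means, so we usually omit it.

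**Definition 2.2.** Let $\sigma_1,\dots,\sigma_k$ be the elementary symmetric polynomials. For $a\in\mathbb R^k$ and a real polynomial $t$ in one variable, we define
$$\mathcal S^a(b)=\sum_{r=1}^k\big(\sigma_r(b)-\sigma_r(a)\big)^2,\qquad \mathcal S^t(b)=\prod_{j=1}^k t(b_j).$$
We denote by $Z_\varphi(H,a)$ the zero set of $\mathcal S^a_H(\varphi)$. It consists of the points $x$ for which $(\varphi(x+h_j))_j$ is a rearrangement of $a$.

### 2.2. Persistence Diagrams

For a continuous $f:X\to\mathbb R$, let $\operatorname{Dgm}(f)$ be the degree-0 diagram of its sublevel sets, in Čech homology. We use two standard facts (Cerri et al., 2013). For $u<v$, the diagram determines the number $\beta_f(u,v)$ of components of $\{f\le v\}$ that meet $\{f\le u\}$. Moreover, the bottleneck distance satisfies $d_B(\operatorname{Dgm}f_1,\operatorname{Dgm}f_2)\le\|f_1-f_2\|_\infty$.

**Lemma 2.3.** *The diagram of $f=\mathcal S^a_H(\varphi)$ determines the number, in $\mathbb N\cup\{\infty\}$, of connected components of $Z_\varphi(H,a)$.*

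*Proof:* A decreasing intersection of compact connected sets is connected. Hence finitely many points in distinct components of $\{f=0\}$ lie in distinct components of $\{f\le v\}$ for small $v>0$. The required number is therefore $\sup_{v>0}\beta_f(0,v)$. ∎

### 2.3. The Area Formula

We recall the area formula, together with the almost everywhere uniqueness of approximate tangent spaces (Federer, 1969, section 3.2; Ambrosio et al., 2000, sections 2.10–2.11).

**Theorem 2.4.** *Let $F$ be a Lipschitz map from a compact $m$-dimensional Riemannian manifold, possibly disconnected, to a Riemannian manifold. Let $JF$ be its Jacobian and $E$ a null subset of its domain. For $\mathcal H^m$-almost every $y$, the fiber $F^{-1}(y)$ is finite and disjoint from $E$, and the differentials of $F$ at its points exist, are injective and have the same image. If $f\cdot JF$ is integrable, then*
$$\int f\cdot JF=\int\sum_{x\in F^{-1}(y)}f(x)\,d\mathcal H^m(y).$$

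We also use the fact that the gradient of a Lipschitz function exists almost everywhere, and vanishes almost everywhere on the zero set of the function.

## 3. FROM PERSISTENCE DIAGRAMS TO FOURIER COEFFICIENTS

**Definition 3.1.** For a Lipschitz function $\varphi$ and $\xi\in\mathbb Z^d$, let $\ell^\varphi_\xi$ be the linear form on real polynomials given by
$$\ell^\varphi_\xi(t)=\int_X t(\varphi(x))\,e(-\xi\cdot x)\,dx .$$
The set of **frequencies** of $\varphi$ is $\Lambda_\varphi=\{\xi\neq0:\ell^\varphi_\xi\ne0\}$.

We have $\Lambda_\varphi=-\Lambda_\varphi$, and the annihilator of $\Lambda_\varphi$ in $X$ is the group of periods of $\varphi$.

**Definition 3.2.** A tuple $(\xi_1,\dots,\xi_k)$ of non-zero vectors of $\mathbb Z^d$, with $k\in\{2d,2d+2\}$, is **admissible** if its sum is zero and both $\xi_1,\dots,\xi_d$ and $\xi_{d+1},\dots,\xi_{2d}$ are linearly independent. We call $\varphi$ and $\psi$ **matched** if
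$$\prod_{j=1}^k\ell^\varphi_{\xi_j}(t)=\prod_{j=1}^k\ell^\psi_{\xi_j}(t)\tag{3.1}$$
for every admissible tuple and every $t$.

A symmetric function does not record which sample has which value. The next lemma identifies a quantity that survives this loss. For $v=(v_1,\dots,v_k)\in(\mathbb R^d)^k$ and a permutation $\pi$, define a linear map on $\mathbb R^d\times(\mathbb R^d)^k$ by
$$L_{v,\pi}(x,h)=(h,b),\qquad b_{\pi(j)}=v_j\cdot(x+h_j).$$
It is injective exactly when the $v_j$ span $\mathbb R^d$.

**Lemma 3.3.** *Let $R$ be a multilinear form in $v_1,\dots,v_k$ that vanishes unless $v_1,\dots,v_d$ and $v_{d+1},\dots,v_{2d}$ are both bases. For injective $L_{v,\pi}$, the ratio $R(v)/JL_{v,\pi}$ depends only on the image of $L_{v,\pi}$.*

*Proof:* After relabeling the coordinates of $b$, consider injective maps $L_{v,\mathrm{id}}$ and $L_{w,\pi}$ with the same image. If $R(v)=R(w)=0$ there is nothing to prove, so by symmetry we assume $R(v)\ne0$. Each $v_j$ then lies in the span of the others. Hence there is a relation $\sum c_jv_j=0$ with all $c_j\neq0$.

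The form $\sum_j c_j(b_j-v_j\cdot h_j)$ vanishes on the common image. Evaluating it on $L_{w,\pi}(0,h)$ gives
$$c_{\pi(j)}w_j=c_jv_j\quad\text{for all }j.$$
Since $\prod_j c_j/c_{\pi(j)}=1$, we obtain $R(w)=R(v)$.

Moreover, $L_{v,\mathrm{id}}(x,h)=L_{w,\pi}(Ax+Bh,h)$ for some linear maps $A,B$. Setting $h=0$ gives $A^{\mathsf T}w_j=v_{\pi(j)}$, that is, $A^{\mathsf T}(c_jv_j)=c_{\pi(j)}v_{\pi(j)}$. Thus $A^{\mathsf T}$ permutes a finite spanning family, so it has finite order. Therefore $|\det A|=1$ and the two Jacobians agree. ∎

**Proposition 3.4.** *Let $\varphi,\psi$ be Lipschitz. If $Z_\varphi(H,a)$ and $Z_\psi(H,a)$ have the same number of components for all $a$ and all $H$ with $|H|\in\{2d,2d+2\}$, then $\varphi$ and $\psi$ are matched.*

*Proof:* Fix an admissible tuple $\xi=(\xi_1,\dots,\xi_k)$ and a polynomial $t$. Put
$$R(v)=\det(v_1,\dots,v_d)\det(v_{d+1},\dots,v_{2d})\prod_{j>2d}\xi_j\cdot v_j ,$$
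so that $R(\xi)\ne0$. For $\chi\in\{\varphi,\psi\}$ and each permutation $\pi$, map $X\times X^k$ to $X^k\times\mathbb R^k$ by
$$(x,h)\mapsto(h,b),\qquad b_{\pi(j)}=\chi(x+h_j).$$
We regard these maps as one Lipschitz map $F$ on the disjoint union of $2\cdot k!$ copies of $X\times X^k$.

Outside a null set, the $h_j$ are distinct, the gradients $v_j=\nabla\chi(x+h_j)$ exist, and the differential of $F$ is $L_{v,\pi}$. Define
$$f=\frac{R(v)}{JF}\prod_{j=1}^k t'(b_j)\,e(-\xi_j\cdot h_j).$$
Where $JF=0$ we also have $R(v)=0$, and we set $f=0$.

By Theorem 2.4 and Lemma 3.3, almost every fiber of $F$ is finite and $f$ is constant on it. Such a fiber, over $(h,b)$, has $r\,|Z_\chi(H,b)|$ points in the copies labeled $\chi$, where $r$ is the number of permutations fixing $b$. By hypothesis this number is the same for both labels. Hence $f\cdot JF$ has the same integral over the $\varphi$-copies and the $\psi$-copies. With $u=t\circ\chi$, this integral equals
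$$k!\iint R\big(\nabla u(x+h_1),\dots,\nabla u(x+h_k)\big)\prod_je(-\xi_j\cdot h_j)\,dh\,dx=k!\,(2\pi i)^kR(\xi)\prod_j\ell^\chi_{\xi_j}(t).$$
This proves (3.1). ∎

## 4. BUILDING RELATIONS AMONG THE FREQUENCIES OF A SIGNAL

Equation (3.1) is useful only when all the $\xi_j$ are frequencies, so we must produce many admissible tuples of frequencies. Throughout this section $\varphi$ is Lipschitz and $\Lambda=\Lambda_\varphi$ generates $\mathbb Z^d$.

Let $\widehat{\mathbb Z}=\prod_p\mathbb Z_p$ be the ring of profinite integers, and let $K$ be the closure of $\Lambda$ in $\widehat{\mathbb Z}^d$. A **unit** is an element $n\in\widehat{\mathbb Z}^\times$. It defines the automorphism $\zeta\mapsto\zeta^n$ of the field generated by the roots of unity. A **class modulo $M$** is a set $C=z+M\widehat{\mathbb Z}^d$. We put $\Gamma_M=\{\gamma\in X:M\gamma=0\}$ and $\Gamma=\bigcup_M\Gamma_M$.

For a function $\alpha$ on $X$ or on $\Gamma$, define
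$$P_C\alpha(y)=M^{-d}\sum_{\gamma\in\Gamma_M}e(-z\cdot\gamma)\,\alpha(y+\gamma).$$
On $X$, this operator keeps the Fourier modes that lie in $C$. We have $P_C(t\circ\varphi)(x)=\int t\,dm^\varphi_{C,x}$, where
$$m^\varphi_{C,x}=M^{-d}\sum_{\gamma\in\Gamma_M}e(-z\cdot\gamma)\,\delta_{\varphi(x+\gamma)}.\tag{4.1}$$

**Lemma 4.1.** *For every unit $n$ we have $nK=K$.*

*Proof:* A class $C\not\ni0$ meets $\Lambda$ if and only if $m^\varphi_{C,x}\ne0$ for some $x$. The automorphism defined by $n$ takes the coefficients of $m^\varphi_{C,x}$ to those of $m^\varphi_{nC,x}$. So $C$ meets $\Lambda$ if and only if $nC$ does. Classes containing $0$ are fixed by $n$. ∎

### 4.1. From Profinite Relations to Integer Relations

For a finitely supported complex measure $\mu$ on $X$, let $\widehat\mu(\eta)=\int e(-\eta\cdot x)\,d\mu(x)$. Densities in $\mathbb Z^d$ are taken along large cubes.

**Lemma 4.2.** *Let $\mu,\tilde\mu$ be finitely supported measures and let $\eta_0\in\mathbb Z^d$. There are $M\geq1$, points $\lambda_1,\dots,\lambda_s\in X$ and Laurent polynomials $Q,\tilde Q$ such that, on $\eta_0+M\mathbb Z^d$,*
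$$\widehat\mu=Q\circ\omega,\qquad\widehat{\tilde\mu}=\tilde Q\circ\omega,\qquad\text{where }\ \omega(\eta)=\big(e(\eta\cdot\lambda_j)\big)_{j\le s},$$
*and $\omega$ is equidistributed in $(S^1)^s$. In particular, if $\widehat\mu(\eta_0)\ne0$, then $\widehat\mu\neq0$ on a subset of density one in this coset.*

*Proof:* The group generated by the supports is the direct sum of a finite group, killed by some $M$, and a free group with basis $\lambda_1,\dots,\lambda_s$. This gives the formulas. No non-trivial integer combination of the $M\lambda_j$ vanishes, so Weyl's criterion gives equidistribution. Finally, the zeros of a non-zero Laurent polynomial form a closed null subset of $(S^1)^s$. ∎

For $h\in X^d$ let $\Psi_h(x)=(\varphi(x+h_i))_{i\le d}\in\mathbb R^d$. By Theorem 2.4, for almost every $(h,a)$ we can define the finitely supported measure
$$\mu^\varphi_{h,a}=\sum_{\Psi_h(x)=a}\operatorname{sign}\det D\Psi_h(x)\;\delta_x .$$
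For polynomials $t_1,\dots,t_d$, the area formula gives
$$\iint\widehat{\mu^\varphi_{h,a}}(\eta)\prod_{i=1}^d t_i'(a_i)\,e(-\xi_i\cdot h_i)\,da\,dh=(2\pi i)^d\det(\xi_1,\dots,\xi_d)\prod_{i=1}^d\ell^\varphi_{\xi_i}(t_i)\tag{4.2}$$
when $\eta=\sum\xi_i$. The left side is zero otherwise. These integrals determine the integrable, compactly supported function $(h,a)\mapsto\widehat{\mu^\varphi_{h,a}}(\eta)$ almost everywhere.

For classes $\mathbf C=(C_1,\dots,C_d)$, let $\Omega_{\mathbf C}$ be the set of sums $\xi_1+\dots+\xi_d$ of linearly independent vectors $\xi_i\in\Lambda\cap C_i$. We write $\Omega$ when no congruence is imposed. This set is non-empty.

**Lemma 4.3.** *For each $\eta_0\in\Omega_{\mathbf C}$ there is $M$ such that $\Omega_{\mathbf C}$ has density one in $\eta_0+M\mathbb Z^d$.*

*Proof:* Apply $P_{C_i}$ to $\mu^\varphi_{h,a}$ in the variable $h_i$, for each $i$. This gives finitely supported measures $\nu_{h,a}$. By (4.2), the function $(h,a)\mapsto\widehat{\nu_{h,a}}(\eta)$ vanishes almost everywhere exactly when $\eta\notin\Omega_{\mathbf C}$. So we can choose $(h,a)$ such that $\widehat{\nu_{h,a}}$ vanishes outside $\Omega_{\mathbf C}$ but not at $\eta_0$. Now apply Lemma 4.2. ∎

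**Definition 4.4.** A map $v$ from $\Lambda$ to an abelian group is **additive** if $\sum_jv(\xi_j)=0$ for every admissible tuple in $\Lambda$. It is **periodic** if, for some $N$, the value $v(\xi)$ depends only on $\xi$ modulo $N$. In that case it extends uniquely to a locally constant map on $K$, which we still call $v$.

Let $v$ be additive. Take an admissible tuple $(\xi_1,\dots,\xi_d,-\xi_1,\dots,-\xi_d)$ in $\Lambda$ and append $\xi,-\xi$. Comparing the two relations gives $v(-\xi)=-v(\xi)$. It follows that $V(\sum\xi_i)=\sum v(\xi_i)$ is well defined on $\Omega$, and that
$$V(\eta+\xi-\tilde\xi)-V(\eta)=v(\xi)-v(\tilde\xi)\tag{4.3}$$
whenever $\xi,\tilde\xi\in\Lambda$ and both arguments of $V$ lie in $\Omega$.

**Proposition 4.5.** *Let $v$ be additive and periodic, and let $z_1,\dots,z_{2d+2}\in K$ have sum zero. Assume that $z_1,\dots,z_d$ are linearly independent elements of $\Lambda$ and that $\det(z_{d+1},\dots,z_{2d})\ne0$ in $\widehat{\mathbb Z}$. Then $\sum_jv(z_j)=0$.*

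*Proof:* Let $N$ be a period of $v$. Let $\mathbf C$ and $\mathbf D$ list the classes modulo $N$ of the first $d$ and of the next $d$ entries. Put $\eta_0=\sum_{j\le d}z_j$. Choose a multiple $M$ of $N$ such that $\Omega_{\mathbf C}$ has density one in $\eta_0+M\mathbb Z^d$ and the determinant is non-zero modulo $M$.

For $j>d$ choose $\xi_j\in\Lambda$ congruent to $z_j$ modulo $M$. Then $\eta_1=\sum_{d<j\le2d}\xi_j$ belongs to $\Omega_{\mathbf D}$. Hence $\Omega_{\mathbf D}$ has density one in $\eta_1+M_1\mathbb Z^d$ for some multiple $M_1$ of $M$.

The map $\eta\mapsto-\eta-\xi_{2d+1}-\xi_{2d+2}$ sends this coset into $\eta_0+M\mathbb Z^d$. By density, it sends some point of $\Omega_{\mathbf D}$ into $\Omega_{\mathbf C}$. We have found an admissible tuple in $\Lambda$ congruent to $(z_j)$ modulo $N$. ∎

Let $1_p\in\widehat{\mathbb Z}$ have component $1$ at the prime $p$ and $0$ elsewhere. We identify $\mathbb Z_p$ with $1_p\widehat{\mathbb Z}$. Since $\Lambda$ generates $\mathbb Z^d$, it contains a basis modulo $p$, and this is also a basis of $\mathbb Z_p^d$.

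**Corollary 4.6.** *Let $v$ be additive and periodic, and let $\xi_1,\dots,\xi_d\in\Lambda$ be a basis modulo $p$. For $z\in K$ write $1_pz=\sum a_i\xi_i$ with $a_i\in\mathbb Z_p$. There are signs $s_i=\pm1$ and units $n_i$ such that $s_0+n_0=2\cdot1_p$, $\,s_i+n_i=2a_i$ for $i\ge1$, and*
$$v(s_0z)+v(n_0z)=\sum_{i=1}^d\big(v(s_i\xi_i)+v(n_i\xi_i)\big).$$

*Proof:* For $a\in\mathbb Z_p$, at least one of $2a-1$ and $2a+1$ is a unit of $\widehat{\mathbb Z}$. This gives the $s_i$ and $n_i$. Apply Proposition 4.5 to the $s_i\xi_i$, followed by the $n_i\xi_i$ and by $-s_0z,-n_0z$. ∎

### 4.2. Reducing Level Sets Modulo a Prime

Fix a prime $p$ and a multiple $N$ of $p$. For $z\in\widehat{\mathbb Z}^d$, let $z^\flat$ be its projection to $\prod_{q\ne p}\mathbb Z_q^d$. We use the same symbol for scalars and for sets. Our aim is to find pairs of elements of $K$ that differ only at $p$, because their other components cancel in a relation.

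For $\alpha:\Gamma\to\mathbb C$, let $\operatorname{spec}\alpha$ be the set of $z$ such that $P_C\alpha\ne0$ for every class $C\ni z$. It is closed and does not change when $\alpha$ is translated. For each modulus the $P_C$ sum to the identity. Also $P_CP_D=P_{C\cap D}$, where $P_\emptyset=0$. By compactness it follows that
$$\operatorname{spec}\alpha\neq\emptyset\ \text{ if }\alpha\ne0,\qquad \operatorname{spec}P_C\alpha=C\cap\operatorname{spec}\alpha .$$
If $\alpha$ is rational-valued, Galois conjugation shows that its spectrum is stable under units.

Fix a valuation above $p$ on the field generated by the roots of unity. Its residue field is $\overline{\mathbb F}_p$. Using only moduli prime to $p$, the same definitions give a spectrum $\operatorname{spec}^\flat\beta\subset\prod_{q\ne p}\mathbb Z_q^d$ for $\beta:\Gamma\to\overline{\mathbb F}_p$. It is closed, is unchanged by translation, and has the two displayed properties. We need three more.

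- **(S1)** If $\beta$ is the reduction of $\alpha$, then $\operatorname{spec}^\flat\beta\subset(\operatorname{spec}\alpha)^\flat$. Indeed, projections with modulus prime to $p$ commute with reduction.
- **(S2)** $\operatorname{spec}^\flat(\beta_1\beta_2)\subset\operatorname{spec}^\flat\beta_1+\operatorname{spec}^\flat\beta_2$. Indeed, for each modulus $P_{C+D}$ fixes $(P_C\beta_1)(P_D\beta_2)$, and the sum of the spectra is compact.
- **(S3)** If $\beta$ has finite support, then $\operatorname{spec}^\flat\beta$ is open. Indeed, suppose that the prime-to-$p$ parts of $y$ and of the support lie in $\Gamma_M$. If $C$ is a class modulo $M$ and $D\subset C$ is a class modulo $Mr$, with $Mr$ prime to $p$, then $P_D\beta(y)=r^{-d}P_C\beta(y)$.

Call $x\in X$ **good** if $\varphi$ is differentiable at all points of $x+\Gamma$, and points of $x+\Gamma$ with equal values have equal gradients. Almost every point is good, as one sees from the functions $\varphi(\cdot+\gamma)-\varphi$. For good $x$ put
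$$A_x=\{\gamma\in\Gamma:\varphi(x+\gamma)=\varphi(x)\},\qquad \alpha_x=\mathbf 1_{A_x}.$$

**Definition 4.7.** A **frame** is a tuple of good points $x_1,\dots,x_d$ with linearly independent gradients, such that $\bigcap_i(A_{x_i}-\gamma_i)$ is finite for all $\gamma_1,\dots,\gamma_d\in\Gamma$.

**Lemma 4.8.**

1. *If $x$ is good and the class $C$ meets $\operatorname{spec}\alpha_x$, then $\nabla\varphi(x)$ lies in the real span of $\Lambda\cap C$. In particular, $\operatorname{spec}\alpha_x\subset K$ when $\nabla\varphi(x)\neq0$.*
2. *If $\xi_1,\dots,\xi_d\in\Lambda$ are independent, there is a frame such that the class of $\xi_i$ modulo $N$ meets $\operatorname{spec}\alpha_{x_i}$ for every $i$.*

*Proof:* Let $C$ be a class modulo $M$ and let $x$ be good. Choose points $x+\gamma_j$ representing the distinct values of $\varphi$ on $x+\Gamma_M$. Grouping equal values gives
$$\nabla P_C(t\circ\varphi)(x)=\sum_jt'\big(\varphi(x+\gamma_j)\big)\;P_C\alpha_{x+\gamma_j}(-\gamma_j)\;\nabla\varphi(x+\gamma_j).\tag{4.4}$$

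(1) Suppose $P_C\alpha_x(y)\ne0$. Apply (4.4) at $x+y$, with $t'$ equal to $1$ at $\varphi(x)$ and to $0$ at the other values involved. The right side is $P_C\alpha_x(y)\nabla\varphi(x)$. The left side is orthogonal to $(\Lambda\cap C)^\perp$, since $P_C(t\circ\varphi)$ is constant in those directions.

(2) Let $C_i$ be the class of $\xi_i$, and let $X_i$ be the set of good $x$ with $P_{C_i}\alpha_x\ne0$. Choose $t_i$ with $\ell^\varphi_{\xi_i}(t_i)\ne0$. On $X^d$, the function $\det\big(\nabla P_{C_i}(t_i\circ\varphi)(x_i)\big)_i$ has a non-zero Fourier coefficient at $(\xi_1,\dots,\xi_d)$. By (4.4) and multilinearity, the tuples in $\prod X_i$ with independent gradients have positive measure.

Almost all tuples with independent gradients are frames. To see this, write $x_i=x+h_i$ and fix $h$. The values $a$ for which $\Psi_{h+\gamma}^{-1}(a)$ is infinite for some $\gamma\in\Gamma^d$ form a null set. By the area formula, $\det D\Psi_h=0$ almost everywhere on its preimage under $\Psi_h$. Finally, $x+\bigcap_i(A_{x_i}-\gamma_i)\subset\Psi_{h+\gamma}^{-1}(\Psi_h(x))$. ∎

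**Definition 4.9.** A closed set is **thick at $x$** if it contains $\operatorname{spec}^\flat\beta$ for some $\beta\ne0$ supported in finitely many translates of $A_x$. A pair $(C,D)$ of classes modulo $N$ is a **link at $x$** if the following set is thick at $x$:
$$Y_x(C,D)=(C\cap\operatorname{spec}\alpha_x)^\flat\cap(D\cap\operatorname{spec}\alpha_x)^\flat .$$

If $(C,D)$ is a link, so are $(D,C)$ and $(D,D)$.

**Lemma 4.10.** *Let $x$ be good.*

1. *If a class $D$ modulo $N$ meets $\operatorname{spec}\alpha_x$ and $n$ is a unit with $n^\flat=1$, then $(nD,D)$ is a link at $x$.*
2. *If $\tau\in\Gamma_p$ and $e(z\cdot\tau)\ne1$ for some $z\in\operatorname{spec}\alpha_x$, then there is a link $(C,D)$ at $x$ with $e(C\cdot\tau)=1$ and $e(D\cdot\tau)\ne1$.*

*Proof:* (1) We have $Y_x(nD,D)=(D\cap\operatorname{spec}\alpha_x)^\flat$. The function $P_D\alpha_x$ is non-zero and takes finitely many values. Divide it by a value of least valuation, reduce, and apply (S1).

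(2) The hypothesis implies $A_x+\tau\ne A_x$. Therefore $\rho=\sum_{j=0}^{p-1}\alpha_x(\cdot+j\tau)$ takes a value strictly between $0$ and $p$, and its reduction $\beta$ is non-zero. The function $\beta$ is also the reduction of $\rho-p\alpha_x$.

The spectrum of $\rho$ is the part of $\operatorname{spec}\alpha_x$ where $e(z\cdot\tau)=1$, and the spectrum of $\rho-p\alpha_x$ is the complementary part. By (S1), $\operatorname{spec}^\flat\beta$ is covered by the finitely many closed sets $Y_x(C,D)$ with $e(C\cdot\tau)=1\ne e(D\cdot\tau)$. One of them contains a non-empty relatively open subset of $\operatorname{spec}^\flat\beta$. Hence it contains the spectrum of a non-zero projection of $\beta$, and it is thick. ∎

**Proposition 4.11.** *Let $(x_1,\dots,x_d)$ be a frame, and let $(C_i,D_i)$ be a link at $x_i$ for each $i$. There are independent $\zeta_i\in C_i\cap\Lambda$ and elements $y_i\in D_i\cap K$ such that $\sum\zeta_i^\flat=\sum y_i^\flat$.*

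*Proof:* Let $\beta_i$ witness the thickness of $Y_i=Y_{x_i}(C_i,D_i)$. Translate the $\beta_i$ so that none vanishes at $0$. Their product is non-zero and, by the definition of a frame, has finite support. By (S2) and (S3), $Y_1+\dots+Y_d$ contains a non-empty open set $U$.

Choose $z_i\in C_i\cap\operatorname{spec}\alpha_{x_i}$ with $\sum z_i^\flat\in U$. By Lemma 4.8(1) and multilinearity of the determinant, arbitrarily small classes around the $z_i$ contain independent vectors $\zeta_i\in\Lambda$. For small enough classes, $\zeta_i\in C_i$ and $\sum\zeta_i^\flat\in U\subset\sum Y_i$. This inclusion provides the $y_i$. ∎

## 5. RECOVERING SIGNALS BY MEANS OF SMALL PERMUTANTS

**Proposition 5.1.** *Under the assumptions of section 4, every bounded additive map $v:\Lambda\to\mathbb R$ is zero.*

*Proof: Periodicity.* Let $\Omega$ have density one in $\eta_0+M\mathbb Z^d$, and let $\xi,\tilde\xi\in\Lambda$ satisfy $\xi-\tilde\xi\in M\mathbb Z^d$. Then $\Omega$ contains arbitrarily long progressions with difference $\xi-\tilde\xi$. Since $V$ is bounded, (4.3) forces $v(\xi)=v(\tilde\xi)$. Let $N$ be a period divisible by 3.

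*Action of the units.* Complete $\xi\in\Lambda$ to independent vectors $\xi,\xi_2,\dots,\xi_d\in\Lambda$. If $n_1,n_2,n_3$ are units with sum $-1$, Proposition 4.5 applies to
$$(\xi,\xi_2,\dots,\xi_d,\ n_1\xi,-\xi_2,\dots,-\xi_d,\ n_2\xi,n_3\xi).$$
By continuity the resulting identity holds with any $z\in K$ in place of $\xi$. Replacing $z$ by a unit multiple, we get $\sum_{j=0}^3v(n_jz)=0$ whenever four units $n_j$ have sum zero.

For fixed $z$ and $a\in6\widehat{\mathbb Z}$, the difference $\Delta(a)=v((n+a)z)-v(nz)$ is therefore the same for all $n$ such that $n$ and $n+a$ are units. Given $a,b\in6\widehat{\mathbb Z}$, we can choose $n$ so that $n$, $n+a$ and $n+a+b$ are units, because at most three residues must be avoided at each prime $q\ge5$. So $\Delta$ is a bounded homomorphism to $\mathbb R$, and it vanishes. Since $v$ is odd, we conclude that
$$v(nz)=\pm v(z)\quad\text{according as }n\equiv\pm1\pmod 3.\tag{5.1}$$
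In Corollary 4.6 with $p=3$, we necessarily have $s_0\equiv n_0\equiv1\pmod3$. Thus it suffices to show that $v$ vanishes on some basis modulo 3 contained in $\Lambda$.

*Reduction modulo 3.* Take such a basis $\xi_1,\dots,\xi_d$ containing as many zeros of $v$ as possible, and suppose $v(\xi_1)\ne0$. Choose $\tau\in\Gamma_3$ annihilating $\xi_2,\dots,\xi_d$ but not $\xi_1$. Take a frame as in Lemma 4.8(2), and a link $(C_1,D_1)$ at $x_1$ as in Lemma 4.10(2).

For $i\ge2$ let $D_i$ be the class of $\xi_i$ modulo $N$. Then $D_1,\dots,D_d$ form a basis modulo 3, and $C_1\equiv\sum_{i\ge2}c_iD_i\pmod 3$ for some $c_i$. By Lemma 4.10(1), for $i\geq2$ there is a link $(C_i,D_i)$ at $x_i$ with $C_i\equiv s_iD_i\pmod3$. We choose the sign $s_i$ so that $c_i+s_i\not\equiv0\pmod3$.

Proposition 4.11 now gives
$$\sum\zeta_i=\sum b_iy_i,$$
where $b_i\in\widehat{\mathbb Z}$, $b_i^\flat=1$, $b_1\equiv0\pmod3$, and $b_2,\dots,b_d$ are units.

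For either sign $s$, we can write $b_1=m_1+m_2+m_3$ with units $m_j\equiv s\pmod 3$. Indeed, take the components $(s,s,b_1-2s)$ at 3 and $(1,1,-1)$ at the other primes. Apply Proposition 4.5 to
$$(\zeta_1,\dots,\zeta_d,\ -m_1y_1,-b_2y_2,\dots,-b_dy_d,\ -m_2y_1,-m_3y_1).$$
By (5.1),
$$\sum_iv(\zeta_i)-\sum_{i\ge2}v(b_iy_i)=3s\,v(y_1)$$
for both signs. Hence $v(y_1)=0$. Replacing $\xi_1$ by an element of $D_1\cap\Lambda$ gives a basis with more zeros, a contradiction. ∎

**Theorem 5.2.** *Let $\varphi,\psi$ be matched Lipschitz functions, and assume that $\Lambda_\varphi$ generates $\mathbb Z^d$. Then $\psi$ is a translate of $\varphi$.*

*Proof: Step 1: the Fourier coefficients differ by constants.* Take independent $\xi_1,\dots,\xi_d\in\Lambda=\Lambda_\varphi$. Apply (3.1) to $(\xi_1,\dots,\xi_d,-\xi_1,\dots,-\xi_d)$, with and without $\xi,-\xi$ appended. The linear forms in $t$ generate a polynomial ring over $\mathbb C$, so we may cancel and obtain
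$$\ell^\varphi_\xi\ell^\varphi_{-\xi}=\ell^\psi_\xi\ell^\psi_{-\xi}\qquad(\xi\ne0).$$
Thus $\Lambda_\psi=\Lambda$. The ratio $\theta(\xi)=\ell^\psi_\xi/\ell^\varphi_\xi$ is an additive map from $\Lambda$ to the multiplicative group of the fraction field.

The order of $\theta(\xi)$ at any given linear form is an additive map with values in $\{0,\pm1\}$. It vanishes by Proposition 5.1, so $\theta(\xi)\in\mathbb C^\times$. Note that translating $\psi$ by $g$ multiplies $\theta(\xi)$ by $e(\xi\cdot g)$ and preserves additivity.

*Step 2: after a translation, $\theta$ is periodic.* Let $\Theta(\sum\xi_i)=\prod\theta(\xi_i)$ on $\Omega$. By (4.2), we can choose $(h,a)$ so that $\mu=\mu^\varphi_{h,a}$ and $\tilde\mu=\mu^\psi_{h,a}$ have the following properties: both transforms vanish outside $\Omega$, $\widehat{\tilde\mu}=\Theta\widehat\mu$ on $\Omega$, and $\widehat\mu(\eta_0)\ne0$ for some $\eta_0$. Take $M,\lambda_j,\omega,Q,\tilde Q$ from Lemma 4.2.

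Let $\xi,\tilde\xi\in\Lambda$ with $\kappa=\xi-\tilde\xi\in M\mathbb Z^d$, and put $r=\theta(\xi)/\theta(\tilde\xi)$. The two transforms have the same zeros, so (4.3) gives
$$\widehat{\tilde\mu}(\eta+\kappa)\,\widehat\mu(\eta)=r\,\widehat{\tilde\mu}(\eta)\,\widehat\mu(\eta+\kappa)\qquad\text{for all }\eta .$$
By equidistribution, $\tilde Q(\omega(\kappa)w)\,Q(w)=r\,\tilde Q(w)\,Q(\omega(\kappa)w)$ as Laurent polynomials in $w$.

Let $m,\tilde m$ be the lexicographically largest exponents of $Q,\tilde Q$. Comparing leading terms gives $r=e(\kappa\cdot g)$, where $g=\sum(\tilde m_j-m_j)\lambda_j$ does not depend on $\xi,\tilde\xi$. After translating $\psi$ by $-g$, the map $\theta$ has period $M$.

*Step 3: after another translation, $\theta=\pm1$.* For every homomorphism $f:\mathbb C^\times\to\mathbb R$ of abstract groups, $f\circ\theta$ is bounded and additive, hence zero. Therefore the finitely many values of $\theta$ are roots of unity.

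If a class $C\not\ni0$ modulo $M$ meets $\Lambda$, then $m^\psi_{C,x}=\theta(C)\,m^\varphi_{C,x}$ for all $x$. Conjugating the coefficients in (4.1) gives
$$\theta(nz)=\theta(z)^n\quad\text{for all units }n.\tag{5.2}$$
This also holds in the class of $0$, where $\theta=\pm1$ because $\theta(-z)=\theta(z)^{-1}$.

For each prime $p$, fix a basis $\xi_1,\dots,\xi_d\in\Lambda$ modulo $p$. Corollary 4.6 and (5.2) give
$$\theta(z)^{2\cdot1_p}=\chi_p(z)^2,\qquad\text{where }\ \chi_p(z)=\prod_i\theta(\xi_i)^{a_i(z)}.$$
The coordinates $a_i(z)$ are linear in $z$, so $\chi_p$ is a character of finite order. Multiplying over the primes that divide the orders of the values of $\theta$, we get $\theta(z)^2=e(z\cdot g)^2$ for some $g\in\Gamma$. After translating $\psi$ by $-g$, we have $\theta=\pm1$ and $\theta(nz)=\theta(z)$ for all units $n$.

*Step 4: after a last translation, $\theta$ ignores the 2-adic component.* Let $p=2$, and let $N$ be an even period of $\theta$. Take a basis $\xi_1,\dots,\xi_d\in\Lambda$ modulo 2 and a frame as in Lemma 4.8(2).

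The differences $C-D$ of the links at $x_i$ span a subspace of $\mathbb F_2^d$ that contains $\xi_i$. Otherwise some $\tau\in\Gamma_2$ would annihilate them but not $\xi_i$, contradicting Lemma 4.10(2). By multilinearity we can choose links $(C_i,D_i)$ at $x_i$ whose differences form a basis modulo 2.

Expanding $\det(C_i-D_i)_i$ and exchanging some $C_i$ with $D_i$, we may assume that $D_1,\dots,D_d$ also form a basis modulo 2. Since the differences are independent, we can translate $\psi$ by an element of $\Gamma_2$ so that $\theta(C_i)=\theta(D_i)$ for all $i$.

Let $w,\tilde w\in K$ with $w^\flat=\tilde w^\flat$, and write $w-\tilde w\equiv\sum_{i\in I}(C_i-D_i)\pmod2$. Apply Proposition 4.11 to the links $(C_i,D_i)$ for $i\in I$ and $(D_i,D_i)$ for $i\notin I$. Then $\sum\zeta_i+w-\tilde w$ and $\sum y_i$ agree modulo 2 and have the same component at every odd prime. Since the $y_i$ form a basis modulo 2, there are units $n_i$ with
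$$\sum\zeta_i-\sum n_iy_i+w-\tilde w=0 .$$
As $\theta(\zeta_i)=\theta(y_i)$, Proposition 4.5 gives $\theta(w)=\theta(\tilde w)$.

*Step 5: conclusion.* The compact sets $\{\theta=1\}^\flat$ and $\{\theta=-1\}^\flat$ are disjoint, so $\theta$ has an odd period $M$. Let $\mathcal C$ be the set of classes modulo $M$ that meet $\{\theta=-1\}$. For every $t$, all Fourier coefficients of
$$t\circ\psi-t\circ\varphi+2\sum_{C\in\mathcal C}P_C(t\circ\varphi)$$
vanish at non-zero frequencies. Hence the finitely supported measure
$$\delta_{\psi(x)}-\delta_{\varphi(x)}+2\sum_{C\in\mathcal C}m^\varphi_{C,x}$$
does not depend on $x$.

Since $M$ is odd, we can reduce its coefficients to $\overline{\mathbb F}_2$. We find that $\delta_{\psi(x)}+\delta_{\varphi(x)}$, taken modulo 2, does not depend on $x$. If it were non-zero, $\varphi$ would take at most two values and so be constant, which is excluded. Therefore $\psi=\varphi$. ∎

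We can now state our main result.

**Theorem 5.3.** *For every $d\geq1$ and all $\varphi,\psi\in\Phi$, the following are equivalent.*

1. *$\psi$ is a translate of $\varphi$.*
2. *$\operatorname{Dgm}\mathcal S^a_H(\varphi)=\operatorname{Dgm}\mathcal S^a_H(\psi)$ for every permutant $H$ with $1\le|H|\le2d+2$ and every $a\in\mathbb R^{|H|}$.*
3. *$\int_X\mathcal S^t_H(\varphi)=\int_X\mathcal S^t_H(\psi)$ for every permutant $H$ with $1\le|H|\le2d+2$ and every polynomial $t$.*

*Proof:* By equivariance, (1) implies (2) and (3). If one signal is constant, the case $|H|=1$ of either (2) or (3) shows that the other is the same constant. Assume from now on that neither is constant.

Suppose (2) holds. By Lemma 2.3, $Z_\varphi(H,a)$ and $Z_\psi(H,a)$ have the same number of components whenever $|H|\le2d+2$. An element $h\ne0$ is a period of $\varphi$ exactly when $Z_\varphi(\{0,h\},a)$ is empty for all $a_1\ne a_2$. So $\varphi$ and $\psi$ have the same group of periods $T$.

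Pass to the quotient by the identity component of $T$. It is a torus of dimension between $1$ and $d$. The numbers of components do not change, because the quotient map has connected fibers. By Proposition 3.4, the induced signals are matched. Dividing by the remaining finite group of periods preserves (3.1), and makes the frequencies generate the dual lattice. Theorem 5.2 gives (1).

Suppose (3) holds. By continuity, the functions $h\mapsto\int_X\prod_{j\le k}t(\chi(x+h_j))\,dx$ for $\chi=\varphi,\psi$ agree on all of $X^k$ when $k\le2d+2$. Their Fourier coefficients give (3.1) for all tuples with sum zero and length at most $2d+2$. The case $k=2$ gives $\Lambda_\varphi=\Lambda_\psi$, so the periods agree. Theorem 5.2 applies on the quotient by the periods. ∎

By compactness, finitely many of these operators suffice at any given resolution.

**Corollary 5.4.** *For every $\varepsilon>0$ there are $\delta>0$ and finitely many GENEOs $F_1,\dots,F_m$, each a multiple of some $\mathcal S^a_H$ with $|H|\le2d+2$, with the following property. The pseudo-metric*
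$$D(\varphi,\psi)=\max_jd_B\big(\operatorname{Dgm}F_j(\varphi),\operatorname{Dgm}F_j(\psi)\big)$$
*satisfies $D\le d_G$ on $\Phi$, and $D(\varphi,\psi)<\delta$ implies $d_G(\varphi,\psi)<\varepsilon$.*

*Proof:* By stability, equivariance and non-expansivity, each term in the maximum is continuous and at most $d_G$. The set $\{d_G\ge\varepsilon\}\subset\Phi\times\Phi$ is compact. By Theorem 5.3, it is covered by the open sets on which a term of this kind is positive. Take a finite subcover. ∎

The **$k$-deck** of a finite set $A$ in an abelian group is the function $(h_1,\dots,h_k)\mapsto\big|\bigcap_j(A-h_j)\big|$, with repetitions allowed.

**Corollary 5.5.** *Every finite subset of $X$ is determined up to translation by its $(2d+2)$-deck. The same holds for the subsets of every finite abelian group with $d$ generators.*

*Proof:* Let $A,B\subset X$ have the same deck. Let $b\ge0$ be a smooth bump with a unique maximum at $0$, and with sufficiently small height and support. Put $\varphi=\sum_{y\in A}b(\cdot-y)$, and define $\psi$ in the same way from $B$. Then
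$$t\circ\varphi=t(0)+\sum_{y\in A}\big(t\circ b-t(0)\big)(\cdot-y).$$
So the integrals in Theorem 5.3(3) depend on $A$ only through its deck. Hence $\psi$ is a translate of $\varphi$, and the same is true of their sets of maximum points. Finally, every finite abelian group with $d$ generators embeds in $X$. ∎

## 6. SMALLER PERMUTANTS DO NOT DISTINGUISH ALL DATA

Subsets of cyclic groups that are not determined by their 3-decks are known (Grünbaum and Moore, 1995; Keleti and Kolountzakis, 2006). The following parity construction works in every dimension.

**Theorem 6.1.** *For every $d\ge1$ there are smooth $\varphi,\psi\in\Phi$, not translates of each other, with the following property. For every permutant $H$ with $|H|\le2d+1$ and every continuous $\mathcal S$, symmetric or not, the functions $\mathcal S_H(\varphi)$ and $\mathcal S_H(\psi)$ have the same mean. If $d\ge2$, they also have the same persistence diagrams in all degrees.*

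*Proof:* Embed $W=(\mathbb Z/2)^d\times(\mathbb Z/3)^d\times\mathbb Z/5$ in $X$. Denote its coordinates by $\epsilon_1,\dots,\epsilon_d$, by $w_1,\dots,w_d$, and by $w_0$, respectively. Put $\epsilon_0=\epsilon_1+\dots+\epsilon_d\bmod2$, and regard each $\epsilon_i$ as the integer $0$ or $1$. Define
$$A_i=\{w_i=\epsilon_i\}\ \ (0\le i\le d),\qquad B_0=\{w_0=1-\epsilon_0\},\qquad B_i=A_i\ \ (i\ge1).$$

We claim that for any list of at most $2d+1$ pairs $(i_j,\gamma_j)$, with $0\le i_j\le d$ and $\gamma_j\in W$, there is a permutation $\rho$ of $W$ such that
$$\gamma+\gamma_j\in A_{i_j}\iff\rho(\gamma)+\gamma_j\in B_{i_j}\qquad\text{for all }\gamma,j.\tag{6.1}$$
Indeed, some index $i$ occurs at most once in the list. If it occurs as $i_j$, first add $1-2\epsilon_i(\gamma+\gamma_j)$ to the coordinate $w_i$ of $\gamma$. Then, whether or not it occurs, flip $\epsilon_i$ if $i\ge1$; this also flips $\epsilon_0$. Both steps are bijections, and their composition satisfies (6.1).

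Take $u\in X$ of prime order larger than $d+5$, and set
$$A=\bigcup_{i=0}^d(A_i+iu),\qquad B=\bigcup_{i=0}^d(B_i+iu).$$
Suppose $A+g=B$. Then $g$ preserves $\{0,u,\dots,du\}$ modulo $W$, so $g\in W$ and $A_i+g=B_i$ for all $i$. For $i\ge1$ this forces $\epsilon_i(g)=0$, since $\{(0,0),(1,1)\}\subset\mathbb Z/2\times\mathbb Z/3$ has no non-zero period. Thus $\epsilon_0(g)=0$. Now $A_0+g=B_0$ requires both $w_0(g)=1$ and $w_0(g)=-1$, which is impossible.

Define $\varphi,\psi$ from $A,B$ as in Corollary 5.5, with a bump of radius $r$. They are not translates of each other. Let $s$ be the least distance between distinct points of $W+\langle u\rangle$, and choose $r$ with $(2d+1)(d+1)r<s/4$.

Fix $H$ with $|H|\le2d+1$. In $X/W$, the supports of all the functions $\varphi(\cdot+h_j)$ and $\psi(\cdot+h_j)$ are covered by at most $(2d+1)(d+1)$ closed balls of radius $r$. Whenever two balls meet, replace them by a ball that contains both and whose radius is at most the sum of their radii. We end with disjoint closed balls of radius less than $s/4$. Each lifts to a family of disjoint balls $U+\gamma$, $\gamma\in W$.

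Each ball $U+h_j$ meets at most one ball of radius $r$ centered in $W+\langle u\rangle$. So, for $x\in U$, the value $\varphi(x+\gamma+h_j)$ is $\mathbf 1_{A_{i_j}}(\gamma+\gamma_j)$ times a function of $x$, for a suitable pair $(i_j,\gamma_j)$. The same formula holds for $\psi$, with $B_{i_j}$ in place of $A_{i_j}$.

For each family, translate $U+\gamma$ onto $U+\rho(\gamma)$, with $\rho$ given by (6.1). This defines a map $\Pi$ on the union of all the balls, and
$$\psi(\Pi(x)+h_j)=\varphi(x+h_j)\quad\text{for all }j.$$
Outside the balls all samples vanish. Hence every extension of $\Pi$ to a bijection of $X$ satisfies $\mathcal S_H(\psi)\circ\Pi=\mathcal S_H(\varphi)$.

Extension by the identity preserves measure, so the means agree. If $d\ge2$, then $\Pi$ also extends to a homeomorphism: shrink the balls, move them to their destinations by translations that avoid collisions, expand them again, and apply the isotopy extension theorem. All persistence diagrams therefore agree. ∎

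Applying (6.1) on each coset of $W$ shows that $A$ and $B$ have the same $(2d+1)$-deck. Since $W+\langle u\rangle$ has $d$ generators, Corollary 5.5 is optimal for every $d$.

**Example 6.2.** On the circle, let $\psi(x)=\varphi(-x)$, where $\varphi$ has no reflection symmetry. If $\mathcal S$ is symmetric and $H=\{h_1,h_2\}$, then
$$\mathcal S_H(\psi)(x)=\mathcal S_H(\varphi)(-x-h_1-h_2).$$
A similar identity holds for $|H|=1$. So symmetric functions and permutants with at most two elements give the same diagrams for $\varphi$ and $\psi$, although these signals are not translates of each other.

## 7. CONCLUSIONS

For Lipschitz signals on tori, the GENEOs built from permutants and symmetric polynomials make degree-0 persistence a complete invariant of translation classes. In dimension $d\ge2$, the smallest bound on the size of the permutants that achieves this is exactly $2d+2$.

Some questions remain open. On the circle we have not decided whether three elements suffice for persistence diagrams, although four is the exact number for mean values. Our proof uses the Lipschitz condition to obtain finite fibers, so it does not cover all continuous signals. It also relies on the commutativity of the group. Finally, Corollary 5.4 comes from compactness, and gives no explicit bound on $\delta$ or on the number of operators.

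## REFERENCES

- Adler, R. L., and Konheim, A. G. (1962). A note on translation invariants. *Proc. Am. Math. Soc.* 13, 425–428.
- Agulnick, A., and Busick-Warner, T. (2026). Higher-order autocorrelations on finite abelian groups. *arXiv preprint arXiv:2604.13310*.
- Ambrosio, L., Fusco, N., and Pallara, D. (2000). *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford: Oxford University Press.
- Bergomi, M. G., Frosini, P., Giorgi, D., and Quercioli, N. (2019). Towards a topological-geometrical theory of group equivariant non-expansive operators for data analysis and machine learning. *Nat. Mach. Intell.* 1, 423–433.
- Casper, W. R., and Orozco, B. (2025). Reconstructing gridded data from higher autocorrelations. *arXiv preprint arXiv:2503.21022*.
- Cerri, A., Di Fabio, B., Ferri, M., Frosini, P., and Landi, C. (2013). Betti numbers in multidimensional persistent homology are stable functions. *Math. Methods Appl. Sci.* 36, 1543–1557.
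- Conti, F., Frosini, P., and Quercioli, N. (2022). On the construction of group equivariant non-expansive operators via permutants and symmetric functions. *Front. Artif. Intell.* 5:786091.
- Federer, H. (1969). *Geometric Measure Theory*. Berlin: Springer.
- Frosini, P., and Jabłoński, G. (2016). Combining persistent homology and invariance groups for shape comparison. *Discrete Comput. Geom.* 55, 373–409.
- Frosini, P., and Landi, C. (2011). Uniqueness of models in persistent homology: the case of curves. *Inverse Probl.* 27:124005.
- Grünbaum, F. A., and Moore, C. C. (1995). The use of higher-order invariants in the determination of generalized Patterson cyclotomic sets. *Acta Cryst. A* 51, 310–323.
- Keleti, T., and Kolountzakis, M. N. (2006). On the determination of sets by their triple correlation in finite cyclic groups. *Online J. Anal. Comb.* 1.
- Pebody, L. (2004). The reconstructibility of finite abelian groups. *Combin. Probab. Comput.* 13, 867–892.
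- Turner, K., Mukherjee, S., and Boyer, D. M. (2014). Persistent homology transform for modeling shapes and surfaces. *Inform. Inference J. IMA* 3, 310–344.
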